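\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\Ent}{H}
\def\P{\mathbb{P}}
\def\e{\varepsilon}
\def\one{\mathbf{1}}
\def\tran{\mathsf{T}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title[A local Foster theorem]{A local Foster theorem and optimal edge sampling from neighborhood networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The effective resistances of the edges of a connected network on $n$ nodes add up to $n-1$. We ask how large the sum can be when each resistance is measured only within distance $r$ of its edge. For $r=1$ this sum is the common-neighbor statistic that governs Le's edge sampling method. We show that for every fixed $r$ and arbitrary conductances, the conductance-weighted sum is at most $(1+o(1))(n/2)^{1+1/r}$. The constant is sharp for $r=1,2,3,5$. Thus the Moore bound for graphs without short cycles extends asymptotically to all networks, once edges are counted by their local resistances. For unweighted networks we prove a version that is uniform in $r$ and also counts the edges above a given resistance. It follows that independent sampling at fixed radius $r$ gives spectral sparsifiers with $O\big(n^{1+1/r}(\e^{-2}\log n)^{(r-1)/(2r)}\big)$ edges, unless $\e$ is very small. For $r=1,2,3,5$ this is optimal among independent sampling rules of that radius.
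\end{abstract}

\maketitle

\section{Introduction}

A large network is easier to store and analyze after most of its edges have been discarded, provided that the remaining ones still describe it. Let $G=(V,E)$ be a simple undirected network with $n\ge2$ nodes and Laplacian $L_G$. A weighted subnetwork $H$ has the strong spectral property if
\begin{equation}\label{eq:spectral}
(1-\e)x^\tran L_Gx\le x^\tran L_Hx\le(1+\e)x^\tran L_Gx\qquad\text{for all }x\in\mathbb{R}^n.
\end{equation}
Spielman and Srivastava \cite{SS} obtain such an $H$ by sampling edges according to their effective resistances. Their sample is small because of Foster's theorem \cite{Foster}: in a connected network these resistances add up to $n-1$.

An effective resistance depends on the whole network. Le \cite{Le} replaces it by the upper bound $2/(t_{xy}+2)$, where $t_{xy}$ is the number of common neighbors of $x$ and $y$. He shows that $O(\alpha n\e^{-2}\log n)$ samples then suffice, where
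$$
\alpha=\frac1n\sum_{xy\in E}\frac{2}{t_{xy}+2}.
$$
This parameter is small for many real networks, but it equals $n/4$ for a balanced complete bipartite graph. At the end of his paper, Le suggests using the whole neighborhood network of each edge. We ask what this buys when nothing is assumed about $G$. \emph{How fast does the worst-case value of $\alpha$ fall to Foster's value as the neighborhoods grow?}

For a node $x$ and an integer $r\ge1$, let $G_r(x)$ be the subnetwork formed by the edges that have an endpoint within distance $r-1$ of $x$. For an edge $e=xy$, let $G_r(e)=G_r(x)\cup G_r(y)$. The two ends of $e$ learn $G_r(e)$ in $r$ rounds of exchanging adjacency lists. The \emph{local resistance} $R_r(e)$ is the effective resistance between $x$ and $y$ in $G_r(e)$, and we put
\begin{equation}\label{eq:alpha}
\alpha_r=\frac1n\sum_{e\in E}R_r(e).
\end{equation}
Then $R_1(xy)=2/(t_{xy}+2)$, so $\alpha_1=\alpha$, while $\alpha_n=1-1/n$ if $G$ is connected. By Rayleigh monotonicity, $R_r(e)$ is an upper bound on the resistance of $e$ in $G$. No smaller upper bound can be computed from $G_r(e)$ alone, because $G$ might equal $G_r(e)$.

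\subsection{Our contributions}
First, in Section~\ref{sec:alpha} we prove that for fixed $r$,
\begin{equation}\label{eq:intro}
\sum_{e\in E}R_r(e)\le(1+o(1))\Big(\frac n2\Big)^{1+1/r},
\end{equation}
and that the corresponding inequality holds for arbitrary conductances. If $G$ has girth at least $2r+2$, then every term equals one, and \eqref{eq:intro} is the asymptotic Moore bound on the number of edges. So the Moore bound survives, with its leading constant, when the assumption on the girth is dropped. The constant is attained for $r=1,2,3,5$.

Second, in Section~\ref{sec:count} we bound the truncated sums $\sum_e\min\{1,\lambda R_r(e)\}$ of unweighted networks. The main term is $\lambda^{(r-1)/(2r)}(n/2)^{1+1/r}$, again with the sharp constant, and the error is uniform in $r$. In particular, $\alpha_r\le Cn^{1/r}$ for an absolute constant $C$.

Lastly, in Section~\ref{sec:sampling} we deduce the optimal worst-case size of independent local sampling for $r=1,2,3,5$. At radius two, for example, it is of order $n^{3/2}\e^{-1/2}(\log n)^{1/4}$.

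\subsection{Related work}
The guarantees for sampling by triangle counts in \cite{Le,ST} are useful when local connectivity is strong. For general networks, Kapralov and Panigrahy \cite{KP} bound resistances by robust connectivities, which involve only paths of length at most $\kappa$. Their bounds add up to $O(\kappa n^{1+O(1/\kappa)})$. In our notation their method gives $\alpha_r=O(rn^{1/r})$; see Proposition~\ref{prop:girth}. The exponent of $n$ in \eqref{eq:intro} should therefore be regarded as known. Spanners and low-diameter decompositions also yield fast parallel sparsification \cite{Koutis,BZ}. Those papers concern running time, which we do not address.

The closest extremal result is the theorem of Bodwin, Dinitz and Robelle \cite{BDR} on strong blocking sets, proved for fault-tolerant spanners. Through the reduction in Appendix~\ref{app:alpha}, it bounds the number of edges with $R_r(e)\ge1/\lambda$ by $O(r^3\lambda^{a}n^{1+1/r}+r^3\lambda n)$. Here $a=(r-1)/(2r)$ for odd $r$ and $a=1/2$ for even $r$. Theorem~\ref{thm:count} replaces the factor $O(r^3)$ in the main term by the sharp constant, and it has the exponent $(r-1)/(2r)$ for all $r$. For $r=2$ our exponent is $1/4$, whereas $1/2$ cannot be improved for blocking sets \cite{BDPW,BDR}.

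The Moore bound for irregular graphs is due to Alon, Hoory and Linial \cite{AHL}, and Babu and Radhakrishnan \cite{BR} recast its proof in terms of entropy. Both use the fact that a short path is determined by its endpoints. Our task is to replace this fact, without losing a constant factor, when short cycles are present. The weighted proof borrows the dispersion argument of \cite{BDR}. The unweighted proof uses the entropy increments of Kaimanovich and Vershik \cite{KV}. The extremal examples are blow-ups of graphs of large girth, as in \cite{BDPW}.

\section{Bounding parameter $\alpha_r$}\label{sec:alpha}

In this section each edge has a conductance $c_e>0$. Distances still count edges, and $R_r(e)$ is computed with these conductances. Foster's theorem says that the products of conductance and effective resistance add up to $n-1$ in a connected network. Its local version is the following.

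\begin{theorem}[Local Foster theorem]\label{thm:foster}
Fix $r\ge1$. Every network on $n$ nodes satisfies
$$
\sum_{e\in E}c_eR_r(e)\le(1+o(1))\Big(\frac n2\Big)^{1+1/r},
$$
where $o(1)\to0$ as $n\to\infty$, uniformly over networks and conductances.
\end{theorem}

The proof gives each walk a weight, the product of the scores $c_eR_r(e)$ of its edges. After some cleaning, two typical nodes may still be joined by several walks of length $r$, but we show that their total weight is at most about one.

Let $\ex_r(n)$ be the largest number of edges of an $n$-node graph with no cycle of length at most $2r+1$. Complete bipartite graphs and the incidence graphs of projective planes, generalized quadrangles and generalized hexagons \cite{Benson} show that
\begin{equation}\label{eq:polygons}
\ex_r(n)=(1+o(1))(n/2)^{1+1/r}\qquad\text{for }r=1,2,3,5.
\end{equation}

\begin{proposition}[Comparison with graphs of large girth]\label{prop:girth}
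The supremum of $\sum_ec_eR_r(e)$ over $n$-node networks lies between $\ex_r(n)$ and $4r\ex_r(n)$. The lower bound is attained with unit conductances.
\end{proposition}

Hence Theorem~\ref{thm:foster} is asymptotically sharp for $r=1,2,3,5$. For any other $r$, it has the right order if and only if $\ex_r(n)=\Omega(n^{1+1/r})$, which is the girth conjecture of Erd\H{o}s.

\section{Counting edges of large local resistance}\label{sec:count}

From now on networks are unweighted. If resistances are multiplied by an oversampling factor $\lambda\ge1$ and used as probabilities, the expected number of sampled edges is
$$
S_r(\lambda)=\sum_{e\in E}\min\{1,\lambda R_r(e)\}.
$$
This sum also bounds the number of edges with $R_r(e)\ge1/\lambda$. The obvious estimate $S_r(\lambda)\le\lambda n\alpha_r$ is far from the truth in the worst case. Throughout, let
$$
\theta=\frac{r-1}{2r}.
$$

\begin{theorem}[Upper bound on $S_r(\lambda)$]\label{thm:count}
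For every $\delta>0$ there is $C_\delta$ such that for all $r\ge1$, all $\lambda\ge1$ and every network on $n$ nodes,
\begin{equation}\label{eq:count}
S_r(\lambda)\le(1+\delta)\,\lambda^{\theta}\Big(\frac n2\Big)^{1+1/r}+C_\delta\,\lambda n\log^3(2\lambda).
\end{equation}
\end{theorem}

Since $C_\delta$ does not depend on $r$, the case $\lambda=1$ covers the whole range from Le's parameter to Foster's theorem.

\begin{corollary}[Uniform bound on $\alpha_r$]
For every $\delta>0$ there is $C_\delta$ such that $\alpha_r\le\frac{1+\delta}{2}(n/2)^{1/r}+C_\delta$ for all networks and all $r$. In particular, $\alpha_r=O(1)$ for $r\ge\log n$.
\end{corollary}

To prove Theorem~\ref{thm:count}, we show that a random walk gains a definite amount of entropy at each step. Otherwise we could resample first one end of a typical edge and then the other, and obtain many edges that are electrically parallel to it. Its resistance would then be small. Edges of very small resistance are handled by a cruder bound, which is also useful when $r$ is large.

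\begin{proposition}[Large radius]\label{prop:coarse}
For all $r\ge1$ and $\lambda\ge1$, we have $S_r(\lambda)\le2\lambda n+5\sqrt\lambda\,n^{1+15/r}$.
\end{proposition}

\begin{proposition}[Lower bound on $S_r(\lambda)$]\label{prop:blowup}
For every integer $1\le s\le n/2$, some connected network on $n$ nodes has $S_r(s^2)\ge s^2\ex_r(\lfloor n/s\rfloor)$.
\end{proposition}

For fixed $r$, the last term of \eqref{eq:count} is negligible when
\begin{equation}\label{eq:range}
\lambda\le n^{2/(r+1)}/\log^6n.
\end{equation}
Suppose in addition that $r\in\{1,2,3,5\}$, and that $\lambda$ is a perfect square or tends to infinity. Taking $s=\lfloor\sqrt\lambda\rfloor$ and using \eqref{eq:polygons}, we obtain
$$
\max_GS_r(\lambda)=(1+o(1))\,\lambda^\theta(n/2)^{1+1/r}.
$$

\section{Edge sampling using neighborhood networks}\label{sec:sampling}

An \emph{$r$-local rule} assigns to each edge a probability $p_e\in(0,1]$ that depends only on $n$, $\e$ and the isomorphism type of $G_r(e)$ with $e$ marked. Edges are kept independently with these probabilities, and a kept edge receives weight $1/p_e$. The rule is \emph{valid} if, for every connected $n$-node network, its output satisfies \eqref{eq:spectral} with probability at least $1-1/n$.

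\begin{theorem}[Sampling method using $R_r$]\label{thm:sampling}
Let $\e\in(0,1)$ and $\lambda=9\e^{-2}\log n$. The rule $p_e=\min\{1,\lambda R_r(e)\}$ is valid. Its expected number of edges is $S_r(\lambda)$, and so obeys Theorem~\ref{thm:count} and Proposition~\ref{prop:coarse}.
\end{theorem}

A rule could use any other local statistic, such as Jaccard similarity, quadrangle counts or curvature. The next theorem applies to all such rules.

\begin{theorem}[Lower bound for local rules]\label{thm:lower}
Let $\log n>27$ and $\e\le1/4$. Let $s\le n/2$ be a positive integer with $s^2\le\e^{-2}(\log n)/20$. There is a connected $n$-node network on which every valid $r$-local rule keeps at least $\frac12s^2\ex_r(\lfloor n/s\rfloor)$ edges in expectation.
\end{theorem}

Choosing $s=\lfloor\sqrt{\lambda/180}\rfloor$, we see that the two bounds match.

\begin{corollary}[Optimal sample size]
Let $r\in\{1,2,3,5\}$, let $n$ be large and $\e\le1/4$, and suppose that $\lambda=9\e^{-2}\log n$ satisfies \eqref{eq:range}. The smallest worst-case expected size of a valid $r$-local rule is
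$$
\Theta\bigg(n^{1+1/r}\Big(\frac{\log n}{\e^2}\Big)^{\frac{r-1}{2r}}\bigg).
$$
The same holds for every fixed $r$ for which the girth conjecture is true.
\end{corollary}

At the other extreme, Proposition~\ref{prop:coarse} gives $S_r(\lambda)\le7\lambda n$ once $r\ge30\log n/\log\lambda$. A radius of order $\log n/\log\log n$ therefore recovers the size $O(n\e^{-2}\log n)$ of \cite{SS} on every network. For fixed $\e\le1/4$, local rules need a radius of this order. This follows from Theorem~\ref{thm:lower} with $s=1$ and the bound $\ex_r(n)=\Omega(n^{1+1/(2r)})$ of \cite{ES}.

\section{Discussion}

We do not know whether the factor $4r$ in Proposition~\ref{prop:girth} can be replaced by $1$. It can for $r=1$ and unit conductances, by a random ordering argument in the style of Caro and Wei. Order the nodes at random, and keep $xy$ if $x$ or $y$ precedes all their common neighbors. This has probability $2/(t_{xy}+2)$ and leaves no triangle, so $n\alpha\le\ex_1(n)$.

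Three other points remain open. Our bounds are uniform in $r$ only for unweighted networks. The factor $\log^3(2\lambda)$ in \eqref{eq:count} may be unnecessary. Finally, Theorem~\ref{thm:lower} does not cover methods that use node labels or coordinate the choices of nearby edges.

\appendix

\section{Proofs of results in Section~\ref{sec:alpha}}\label{app:alpha}

We use standard facts about electrical networks from \cite[Chapter 2]{LP}. For an edge $e=xy$, let $f_{xy}$ be the voltage on $G_r(e)$ with $f_{xy}(x)=0$ and $f_{xy}(y)=1$. Then $0\le f_{xy}\le1$ and $f_{yx}=1-f_{xy}$. For an edge $g=uv$ of $G_r(e)$, write $\nabla_e(g)=|f_{xy}(u)-f_{xy}(v)|$. The energy of the voltage is
\begin{equation}\label{eq:energy}
\sum_{g\in G_r(e)}c_g\nabla_e(g)^2=\frac1{R_r(e)}.
\end{equation}
A closed walk of length at most $2r$ that visits $x$ lies in $G_r(x)$. A closed walk of length at most $2r+1$ that uses $e$ lies in $G_r(e)$. The increments of $f_{xy}$ along the latter walk add up to zero, so
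\begin{equation}\label{eq:closed}
\nabla_e(g)\ge1/(2r)\quad\text{for an edge $g$ at some other position of the walk.}
\end{equation}

We need the following consequence of \cite[Theorem 4.1]{BDR}.

\begin{theorem}[Strong blocking sets]\label{thm:BDR}
Let $F$ be a linearly ordered set of edges on $n$ nodes, and let $b$ be a positive integer. Suppose that there is a set of at most $b|F|$ pairs of edges such that every cycle of length at most $2r$ contains one of these pairs, with the last edge of the cycle in the pair. Then $|F|=O(r^2b^{1/2}n^{1+1/r}+rbn)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:foster}]
Write $\ell_e=c_eR_r(e)\in(0,1]$ and $q=n^{1/r}$, and fix $\delta\in(0,1/2)$.

\smallskip\noindent\emph{Step 1: small scores.}
Order the edges with $\ell_e\ge\eta$ by decreasing conductance. Pair each of them, $e$, with every earlier edge $g\in G_r(e)$ such that $\nabla_e(g)\ge1/(2r)$. By \eqref{eq:energy} there are at most $4r^2/\eta$ such $g$. By \eqref{eq:closed}, Theorem~\ref{thm:BDR} applies, and the number of edges with $\ell_e\ge\eta$ is $O_r(\eta^{-1/2}nq+n/\eta)$. Edges with $\ell_e<1/n$ contribute at most $n$ to the sum. Summing over dyadic values of $\eta$ gives
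\begin{equation}\label{eq:tail}
\sum_{e:\,\ell_e<\delta}\ell_e=O_r\big(\sqrt\delta\,nq+n\log n\big).
\end{equation}
In the remaining steps, implicit constants depend on $r$ and $\delta$. Let $F=\{e:\ell_e\ge\delta\}$, so that $|F|=O(nq)$.

\smallskip\noindent\emph{Step 2: cleaning.}
Let $\gamma=\delta/(2r)$. For $e,g\in F$, write $e\to g$ if
$$
g\in G_r(e),\qquad c_g\ge\delta c_e/4,\qquad\nabla_e(g)\ge\gamma.
$$
Note that $e\to e$. By \eqref{eq:energy}, at most $b=4/(\delta\gamma)^2$ arrows leave each edge. Delete the edges that receive more than $b/\delta^2$ arrows. There are at most $\delta^2|F|$ of them, so the total score $W$ of the remaining edges is at least $(1-\delta)\sum_{e\in F}\ell_e$. Call $e$ and $g$ \emph{related} if $e\to g$ or $g\to e$. Each remaining edge is related to $O(1)$ edges.

Next split each node of degree $d>\Delta$ into $\lceil d/\Delta\rceil$ copies, and divide its edges among them, at most $\Delta$ to a copy. For a suitable integer $\Delta=O(q)$, this gives a graph $J$ with maximum degree $O(q)$ and $n'$ nodes, where $n\le n'\le(1+\delta)n$. Closed walks in $J$ project to closed walks in $G$. Applying \eqref{eq:closed} to an edge of least conductance, we see that
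\begin{equation}\label{eq:related}
\text{each closed walk of length $2,\dots,2r+1$ has related edges at two positions.}
\end{equation}

\smallskip\noindent\emph{Step 3: clean walks.}
All walks are now in $J$, and $\omega_i$ denotes the $i$th edge of $\omega$. A walk is \emph{clean} if edges at different positions are never related. We record four counts.

(a) \emph{For $k\le r+1$, only $O(nq^{k-1})$ walks of length $k$ are not clean.} Indeed, some step has only $O(1)$ choices given the earlier ones.

(b) \emph{For $k\le r$, two given nodes are joined by $O(1)$ clean walks of length $k$.} This is trivial for $k=0$. Otherwise fix one such walk $\omega$. By \eqref{eq:related}, every such walk contains one of the $O(1)$ edges related to an edge of $\omega$. Cut it at that edge and use induction on $k$.

(c) Call a pair $(z,x)$ \emph{exceptional} if there are clean walks $\omega,\omega'$ of length $r$ from $z$ to $x$, with $\omega_i$ related to $\omega'_j$ for some $i<j$. \emph{There are $O(nq^{r-1})$ exceptional pairs.} Indeed, the pair is determined by the segments $\omega_1\dots\omega_i$ and $\omega'_j\dots\omega'_r$, for which there are $O(nq^{i+r-j})$ choices.

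(d) \emph{There are $O(nq^r)$ triples $(z,x,y)$ such that $e=xy$ is an edge and clean walks $\omega,\omega'$ of length $r$ lead from $z$ to $x$ and $y$, respectively.} By (a), we may assume that the extended walks $\omega e$ and $\omega'e$ are clean. By \eqref{eq:related}, some $\omega_i$ is related to some $\omega'_j$, and by symmetry $i\le j$. There are $O(nq^r)$ choices of $\omega_1\dots\omega_i$ and $\omega'_j\dots\omega'_r$. They determine $z$, $y$ and both ends of the clean walk $\omega_{i+1}\dots\omega_re$. This walk has length at most $r$, so (b) leaves $O(1)$ choices of $x$.

\smallskip\noindent\emph{Step 4: the weight between two nodes.}
The weight of a walk is the product of the scores of its edges. Let $\mathcal W$ be a family of walks of length $k\le r$ with a common start and a common end. Suppose that for all $\omega,\omega'\in\mathcal W$, the edges $\omega_i$ and $\omega'_j$ are unrelated whenever $i\ne j$. We claim that $\mathcal W$ has total weight at most $(1-\delta)^{-2k}$.

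We use induction, the cases $k=0$ and $\mathcal W=\emptyset$ being trivial. Let $e_0$ have the least conductance among all edges used by $\mathcal W$, and let $i$ be its position. Let $A$ be the set of edges used at position $i$, and let $c(A)$ be their total conductance. Take $\omega\in\mathcal W$ whose $i$th step $e=xy$, from $x$ to $y$, satisfies $c_e\le4c_{e_0}/\delta$. Every edge $g$ used by $\mathcal W$ lies in $G_r(e)$ and has $c_g\ge\delta c_e/4$. If $g$ occurs at a position other than $i$, then it is unrelated to $e$, so $\nabla_e(g)<\gamma$.

The total increment of $f_{xy}$ is the same along all walks in $\mathcal W$. Hence $f_{xy}$ increases by at least $1-2r\gamma=1-\delta$ along the $i$th step of each of them. So each edge of $A$ is used in only one direction, and \eqref{eq:energy} gives
\begin{equation}\label{eq:parallel}
(1-\delta)^2c(A)\le c_e/\ell_e.
\end{equation}
For $e=e_0$ this shows that $c(A)\le4c_{e_0}/\delta$. Therefore \eqref{eq:parallel} holds for every $e\in A$, and $\sum_{e\in A}\ell_e\le(1-\delta)^{-2}$. For each $e\in A$, apply the induction hypothesis to the segments that precede $e$ and to those that follow it. The claim follows.

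\smallskip\noindent\emph{Step 5: counting walks of length $r+1$.}
Such a walk consists of a walk $\omega$ of length $r$ from $z$ to $x$, followed by an edge $xy$. Discard it if $\omega$ is not clean, if $(z,x)$ is exceptional, or if $(z,x,y)$ is a triple as in (d). By (a)--(d), this discards $O(nq^r)=O(n^2)$ walks, each of weight at most one. Given $z$ and the undirected last edge, the remaining walks all traverse that edge in the same direction. By Step 4, the total weight of all walks of length $r+1$ is thus at most $(1-\delta)^{-2r}n'W+O(n^2)$.

The Blakley--Roy inequality \cite{BlakleyRoy} states that $u^\tran B^ku\ge(u^\tran Bu)^k$ for a symmetric matrix $B$ and a unit vector $u$, both with nonnegative entries. So the same total is at least $n'(2W/n')^{r+1}$. If $W\ge nq/4$, dividing by $2W$ gives
$$
(2W/n')^r\le(1-\delta)^{-2r}n'/2+O(n/q).
$$
Hence $W\le(1+o(1))(1-\delta)^{-2}(n'/2)^{1+1/r}$, and this is also true if $W<nq/4$. Combine it with \eqref{eq:tail}, let $n\to\infty$, and then let $\delta\to0$.
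\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:girth}]
If $G$ has no cycle of length at most $2r+1$, then each $G_r(e)$ is a tree and $c_eR_r(e)=1$. This gives the lower bound.

The upper bound adapts \cite{KP}. Give the edges independent uniform labels in $[0,1]$. Keep $e$ unless its ends are joined by a path of at most $2r$ edges, all with smaller labels than $e$. The kept edges contain no cycle of length at most $2r+1$. Condition on the label $t$ of $e$, and let $a$ be the probability that such a path exists. If $a>0$, condition also on its existence, choose one such path, and let $\varphi$ be the expectation of the unit flow along it.

To accommodate conductances, we run this procedure with each label $t_g$ replaced by $t_g/c_g$ in the comparisons. An edge $g$ then precedes $e$ with probability at most $tc_g/c_e$. So $|\varphi(g)|\le tc_g/(ac_e)$, while $\sum_g|\varphi(g)|\le2r$. The flow is supported on $G_r(e)$, and Thomson's principle gives $\ell_e=c_eR_r(e)\le2rt/a$. Thus $e$ is kept with probability at least $\int_0^{\ell_e/(2r)}(1-2rt/\ell_e)\,dt=\ell_e/(4r)$. Sum over $e$.
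\end{proof}

\section{Proofs of results in Section~\ref{sec:count}}

All conductances now equal one. Write $M=(n/2)^{1+1/r}$. The main step in the proof of Theorem~\ref{thm:count} concerns the edges whose resistance is not much smaller than $1/\lambda$.

\begin{lemma}\label{lem:window}
For every $\delta\in(0,1)$ there is $K$ such that for all $G$, $r$ and $\lambda\ge1$,
$$
\sum_{e:\,\lambda R_r(e)\ge\delta}\min\{1,\lambda R_r(e)\}\le(1+\delta)\lambda^\theta M+K\lambda n\log^2(2\lambda).
$$
\end{lemma}

\begin{proof}
Give each edge in the sum the weight $w_e=\min\{1,\lambda R_r(e)\}\in[\delta,1]$. Among the subgraphs formed by these edges, let $J$ have the largest average weighted degree, and call this average $d$. The sum is at most $nd/2$. By maximality, each node $x$ of $J$ has weighted degree $D_x\ge d/2$. We may assume that $d\ge2K\lambda\log^2(2\lambda)$, and we must show that
\begin{equation}\label{eq:goal}
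d\le(1+\delta)\lambda^\theta(n/2)^{1/r}.
\end{equation}
Resistances and voltages still refer to $G$. Put $\eta=\delta/\lambda$, so that $R_r(e)\ge\eta$ on $J$, and let
$$
\sigma=\frac2{\sqrt{\delta\eta d}}=\frac2\delta\sqrt{\frac\lambda d}.
$$
In this proof, $o(1)$ denotes a quantity that tends to zero as $K\to\infty$ with $\delta$ fixed, uniformly in $G$, $r$ and $\lambda$. Our assumption on $d$ gives $\sigma\log d=o(1)$. We take $K$ large enough that $d\ge64/\eta$.

Consider the random walk on $J$ with transition probabilities $P(x,y)=w_{xy}/D_x$. It is reversible, with stationary distribution $\pi(x)\propto D_x$. A \emph{stationary edge} is a pair with law $\pi(x)P(x,y)$. Its reversal is also a stationary edge. In this proof, $\omega_j$ denotes the $j$th \emph{node} of a walk $\omega$.

\smallskip\noindent\emph{Step 1: return probabilities.}
We claim that for every node $a$ of $J$,
\begin{equation}\label{eq:return}
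\sum_{j=1}^{r-1}\sqrt{P^{2j}(a,a)}\le3\sqrt{2/d}.
\end{equation}
Let $m=\lceil r/2\rceil$ and $N=J_m(a)$. Since $2m-2\le r-1$, we have $N\subseteq G_r(e)$ for every edge $e$ of $N$. By Rayleigh monotonicity and Foster's theorem, every subgraph $N'$ of $N$ satisfies $\eta|E(N')|\le|V(N')|$. By repeatedly removing a node of least degree, we can orient $N$ so that each node $u$ has out-degree at most $2/\eta\le D_u/16$. For any function $\phi$, summing over the oriented edges $(u,v)$ gives
$$
2\sum_{(u,v)}w_{uv}|\phi(u)\phi(v)|\le\sum_{(u,v)}w_{uv}\Big(4\phi(u)^2+\frac{\phi(v)^2}4\Big)\le\frac12\sum_uD_u\phi(u)^2.
$$
So the matrix $P_N$, obtained from $P$ by keeping only transitions along edges of $N$, has norm at most $1/2$ on $\ell^2(D)$. In this space $\|P^j\one_a\|^2=D_aP^{2j}(a,a)$, and $P^j\one_a=P_N^j\one_a$ for $j\le m$. Moreover, $P$ is a contraction and $P^2(a,a)\le2/d$. The $j$th term of \eqref{eq:return} is therefore at most $2^{1-\min\{j,m\}}\sqrt{2/d}$. The claim follows from $2+m2^{1-m}\le3$.

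\smallskip\noindent\emph{Step 2: voltages change little along a walk.}
Let $(A,B)$ be a stationary edge. Let $\omega=(\omega_0,\dots,\omega_r)$ have, given $A$, the law of the walk started at $A$. It may depend on $B$ in any way. Let $f=f_{xy}$ for a random edge $xy$ of $J$ that is independent of $\omega$ given $(A,B)$, and suppose that $\omega$ lies in $G_r(xy)$ almost surely. We claim that
\begin{equation}\label{eq:flat}
\E|f(\omega_r)-f(\omega_1)|\le3\sigma.
\end{equation}
Fix $1\le j\le r-1$, and let $\nu_{ab}$ be the law of $(\omega_j,\omega_{j+1})$ given $(A,B)=(a,b)$. By the Cauchy--Schwarz inequality and \eqref{eq:energy},
$$
\E|f(\omega_{j+1})-f(\omega_j)|\le\sqrt{2/\eta}\;\E\|\nu_{AB}\|_2.
$$
The vectors $\nu_{ab}$ are nonnegative, and $\delta/D_u\le P(u,v)\le1/D_u$ on edges. Hence
\begin{align*}
\sum_bP(a,b)\|\nu_{ab}\|_2^2&\le\frac{D_a}\delta\Big\|\sum_bP(a,b)\nu_{ab}\Big\|_2^2
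=\frac{D_a}\delta\sum_{u,v}P^j(a,u)^2P(u,v)^2\\
&\le\frac{D_a}\delta\sum_u\frac{P^j(a,u)^2}{D_u}=\frac{P^{2j}(a,a)}\delta.
\end{align*}
Thus $\E\|\nu_{AB}\|_2\le\E\sqrt{P^{2j}(A,A)/\delta}$. Summing over $j$ and using \eqref{eq:return} gives \eqref{eq:flat}.

\smallskip\noindent\emph{Step 3: entropy increments.}
For a stationary walk $(X_s)$, let $H_s=\Ent(X_s\mid X_0)$ be the conditional Shannon entropy. By the Markov property,
$$
h_s:=H_s-H_{s-1}=I(X_1;X_s\mid X_0),
$$
where $I$ is mutual information. By data processing $h_s$ is nonincreasing, so
\begin{equation}\label{eq:increments}
H_r\ge h_1+(r-1)h_r.
\end{equation}
Let $(X,Y)$ be a stationary edge, and put $\Lambda=\log d-\E\log w_{XY}$. Let $(A,B)$ be any stationary edge and $\mathcal A$ any event, of probability $1-p$. Using $\log(D_A/d)\ge1-d/D_A$, $\E[d/D_A]=1$ and $w_{AB}\ge\delta$, we get
\begin{equation}\label{eq:partial}
\E\Big[\one_{\mathcal A}\log\frac1{P(A,B)}\Big]\ge\Lambda-p\big(1+\log(d/\delta)\big).
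\end{equation}
In particular, $h_1\ge\Lambda$.

\smallskip\noindent\emph{Step 4: an upper bound on $H_r$.}
Let $f=f_{XY}$. Run a walk $\omega$ of length $r$ from $Y$, independently of $X$ given $Y$. By Cauchy--Schwarz, $\E|f(\omega_1)-f(Y)|\le\sqrt{2/\eta}\sqrt{2/d}\le\sigma$. Together with \eqref{eq:flat} for $(A,B)=(Y,X)$, this gives $\E[1-f(\omega_r)]\le4\sigma$.

Let $U_{xy}$ be the set of nodes of $G_r(xy)$ at which $f_{xy}>1/2$. The event $\mathcal B=\{\omega_r\in U_{XY}\}$ has probability $1-p'$ with $p'\le8\sigma$. The sets $U_{xy}$ and $U_{yx}$ are disjoint, so $\E|U_{XY}|\le n/2$. From $\log t\le t-1$ we obtain $\E[\one_{\mathcal B}\log(2|U_{XY}|/n)]\le p'$. Therefore
\begin{equation}\label{eq:upper}
\begin{split}
H_r=\Ent(\omega_r\mid X,Y)&\le\Ent(\one_{\mathcal B})+\E\big[\one_{\mathcal B}\log|U_{XY}|\big]+p'\log n\\
&\le\log(n/2)+o(1).
\end{split}
\end{equation}

\smallskip\noindent\emph{Step 5: resampling both ends of an edge.}
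For $r\ge2$ we show that
\begin{equation}\label{eq:lower}
h_r\ge\Lambda+\tfrac12\E\log R_r(XY)-o(1).
\end{equation}
Extend $(X,Y)$ to a random walk $\omega$ of length $r$. Let $\omega'$ be a conditionally independent copy of $\omega$ given $(\omega_0,\omega_r)$, and put $Y'=\omega'_1$. Then $(X,Y')$ is a stationary edge, and $I(Y;Y'\mid X)\le h_r$ by data processing. Now apply the same construction, with fresh randomness, to the stationary edge $(Y',X)$. This gives walks $\xi,\xi'$ from $Y'$ with $\xi_1=X$ and $\xi_r=\xi'_r$. Put $X'=\xi'_1$. Again $(Y',X')$ is a stationary edge, and $I(X;X'\mid Y')\le h_r$. Let $\mu$ be the law of $(X,Y,Y',X')$, and let
$$
\mu_0(x,y,y',x')=\pi(x)P(x,y)P(x,y')P(y',x').
$$
Since $X'$ is independent of $Y$ given $(X,Y')$, the relative entropy of these laws is
\begin{equation}\label{eq:KL}
\mathrm{KL}(\mu\,\|\,\mu_0)=I(Y;Y'\mid X)+I(X;X'\mid Y')\le2h_r.
\end{equation}

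Each of the pairs $\omega,\omega'$ and $\xi,\xi'$ forms a closed walk of length $2r$ through $X$, so all four walks lie in $G_r(X)$. Apply \eqref{eq:flat} with $f=f_{XY}$, taking $(A,B)=(X,Y)$ for the first pair and $(A,B)=(Y',X)$ for the second. We obtain $\E[1-f(Y')]\le6\sigma$ and $\E f(X')\le6\sigma$. Let $\gamma=\sqrt{\sigma\log d}=o(1)$, and consider the event
$$
\mathcal A=\{f_{xy}(y')-f_{xy}(x')\ge1-\gamma\}.
$$
By Markov's inequality, $p:=\mu(\mathcal A^c)\le12\sigma/\gamma=12\gamma/\log d$.

On the support of $\mu_0$, the edge $y'x'$ lies in $G_r(xy)$ because $r\ge2$. By \eqref{eq:energy}, for given $(x,y)$ at most $(1-\gamma)^{-2}/R_r(xy)$ pairs $(y',x')$ satisfy $\mathcal A$. Define
$$
T=\frac{(1-\gamma)^2R_r(xy)}{P(x,y')P(y',x')}\quad\text{on }\mathcal A,\qquad T=\gamma\quad\text{on }\mathcal A^c.
$$
Then $\E_{\mu_0}T\le1+\gamma$. By Jensen's inequality, $\mathrm{KL}(\mu\,\|\,\mu_0)\ge\E_\mu\log T-\log\E_{\mu_0}T$. Use \eqref{eq:KL}, the bound $\log R_r\le0$, and \eqref{eq:partial} for $(X,Y')$ and $(Y',X')$. This gives
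$$
2h_r\ge2\Lambda+\E\log R_r(XY)-2p\big(1+\log(d/\delta)\big)+2\log(1-\gamma)+p\log\gamma-\gamma.
$$
The last four terms are $o(1)$, which proves \eqref{eq:lower}.

\smallskip\noindent\emph{Step 6: conclusion.}
Insert $h_1\ge\Lambda$, \eqref{eq:upper} and \eqref{eq:lower} into \eqref{eq:increments}, and divide by $r$. For $r=1$, Step 5 is not needed. We get
$$
\log d-\E\log w_{XY}+\theta\E\log R_r(XY)\le\frac1r\log\frac n2+o(1).
$$
Since $w_e\le(\lambda R_r(e))^\theta$, the left side is at least $\log d-\theta\log\lambda$. This proves \eqref{eq:goal} when $K$ is large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coarse}]
The bound is trivial for $r\le15$. Otherwise let $k=\lfloor(r-4)/6\rfloor\ge r/15$. We first build a sparse cover, as in \cite{AP}. For each edge $e$, let $V_e$ consist of its ends and all their neighbors. Choose one of these sets as $Y_0$, and let $Y_{j+1}$ be the union of the remaining sets $V_e$ that meet $Y_j$. For some $j<k$ we have $|Y_{j+1}|\le n^{1/k}|Y_j|$. Output $Z=Y_{j+1}$, assign to it the edges whose remaining sets meet $Y_j$, remove these sets, and repeat. The sets $Y_j$ at which different rounds stop are disjoint, so $\sum|Z|\le n^{1+15/r}$. Any two nodes of $Z$ are within distance $6k+3\le r-1$. Hence $V_e\subseteq Z$ and $G[Z]\subseteq G_r(e)$ for every $e$ assigned to $Z$.

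Obtain $J$ from $G[Z]$ by repeatedly deleting nodes of degree less than $\sqrt\lambda$. At most $\sqrt\lambda|Z|$ edges are lost. Write $d_x$ and $d'_x$ for degrees in $G$ and $J$, with $d'_x=0$ for deleted nodes. Call an edge assigned to $Z$ \emph{bad} if one of its ends has $d'_x<d_x/2$. Such an end had all its edges in $G[Z]$ and lost more than half of them. So at most $4\sqrt\lambda|Z|$ edges assigned to $Z$ are bad, and the others belong to $J$.

We now use an observation from \cite{CFS}, also exploited in \cite{NP}. The resistance of an edge $xy$ in $J$ equals
$$
\frac1{d'_x+1}+\frac1{d'_y+1}+\rho_{xy}\qquad\text{with }\rho_{xy}\ge0.
$$
To see this, subdivide $xy$ into two edges of conductance two, and apply the Nash-Williams inequality to the stars of $x$ and $y$. Foster's theorem then gives $\sum_{xy\in J}\rho_{xy}\le\sum_{x\in J}1/(d'_x+1)\le|Z|/\sqrt\lambda$. An edge assigned to $Z$ that is not bad satisfies $R_r(xy)\le2/d_x+2/d_y+\rho_{xy}$. Summing over all edges, we get
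$$
S_r(\lambda)\le4\sqrt\lambda\sum|Z|+\lambda\Big(2n+\frac1{\sqrt\lambda}\sum|Z|\Big)\le2\lambda n+5\sqrt\lambda\,n^{1+15/r}.
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Let $\delta\in(0,1)$ and $q=n^{1/r}$. Lemma~\ref{lem:window} covers the edges with $R_r(e)\ge\delta/\lambda$. By Proposition~\ref{prop:coarse}, the edges with $R_r(e)\le q^{-30}$ contribute at most $\lambda q^{-30}S_r(q^{30})\le7\lambda n$.

Every other edge satisfies $1/\lambda_j\le R_r(e)<2/\lambda_j$ for some $j\ge1$, where $\lambda_j=2^j\lambda/\delta<2q^{30}$. Apply Lemma~\ref{lem:window} with $1/2$ and $\lambda_j$ in place of $\delta$ and $\lambda$, and let $K_0$ be the resulting absolute constant. Since $\theta\le1/2$, the $j$th class contributes at most
$$
\frac{2\lambda}{\lambda_j}\Big(2\lambda_j^\theta M+K_0\lambda_jn\log^2(2\lambda_j)\Big)\le4\sqrt{\delta2^{-j}}\,\lambda^\theta M+2K_0\lambda n\log^2(4q^{30}).
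$$
There are $O(\log(2q))$ classes. Together they contribute at most $10\sqrt\delta\,\lambda^\theta M+C\lambda n\log^3(2q)$, with $C$ absolute. If $q\le\lambda^2$, the last term is at most $8C\lambda n\log^3(2\lambda)$. Otherwise it is at most $Cn\sqrt q\log^3(2q)\le\delta M+O_\delta(n)$, because $M\ge nq/4$. This proves \eqref{eq:count} with $2\delta+10\sqrt\delta$ in place of $\delta$, which suffices.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:blowup}]
Take an extremal graph for $\ex_r(\lfloor n/s\rfloor)$. It is connected by maximality. Associate a group of $s$ new nodes with each of its nodes. If $s$ does not divide $n$, add a pendant node whose group consists of the leftover nodes. Call the resulting graph $\Gamma$. Let $G$ be its blow-up, in which each edge of $\Gamma$ becomes a complete bipartite graph between two groups. We call this bipartite graph a \emph{bundle}.

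Let $e$ belong to the bundle of a pair $ab$ that is an edge of the extremal graph. This bundle has $s^2$ edges. The graph $\Gamma_r(ab)$ is a tree. Extend it to a spanning tree of $\Gamma$, and let $G'$ be the blow-up of that spanning tree. The projection from $G$ to $\Gamma$ does not increase distances, so
\begin{equation}\label{eq:sandwich}
G_r(e)\subseteq G'\subseteq G.
\end{equation}
The bundle is a cut of $G'$ that separates the ends of $e$. Hence $R_r(e)\ge1/s^2$.
\end{proof}

\section{Proofs of results in Section~\ref{sec:sampling}}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
This is the argument of \cite{SS}. We use the matrix Chernoff bound \cite{Tropp} in the following form. Consider independent positive semidefinite matrices of dimension at most $n$ and norm at most $1/\lambda$, whose expectations add up to the identity. Then their sum has an eigenvalue outside $[1-\e,1+\e]$ with probability at most $2n\exp(-\e^2\lambda/3)$.

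Work on the orthogonal complement of the constant vector, and let $v_{xy}=L_G^{-1/2}(\one_x-\one_y)$. Then $\sum_ev_ev_e^\tran$ is the identity and $\|v_e\|^2\le R_r(e)$. A kept edge contributes $v_ev_e^\tran/p_e$ to $L_G^{-1/2}L_HL_G^{-1/2}$. If $p_e<1$, this matrix has norm at most $1/\lambda$. If $p_e=1$, it is deterministic and can be split into pieces of norm at most $1/\lambda$. So \eqref{eq:spectral} fails with probability at most $2n^{-2}\le1/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the reverse Chernoff bound of \cite{KY}. Let $N$ be binomial with mean $m$ and success probability at most $1/2$. If $0<t\le1/2$ and $t^2m\ge3$, then $\P(N\le(1-t)m)\ge\exp(-9t^2m)$.

Take $G$, a bundle of $s^2$ edges and the corresponding $G'$ from the proof of Proposition~\ref{prop:blowup}. Permutations within groups are automorphisms of $G$, so the rule gives all edges of the bundle the same probability $p$. It suffices to prove that $p>1/2$.

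By \eqref{eq:sandwich}, $G'_r(e)=G_r(e)$ for each edge $e$ of the bundle. So the rule uses the same $p$ on $G'$, which is connected and has $n$ nodes. The number $N$ of kept edges of the bundle is binomial with mean $m=ps^2$. Apply \eqref{eq:spectral} in $G'$ to the indicator of one side of the cut formed by the bundle. Validity gives
$$
\P\big(N<(1-\e)m\big)\le1/n.
$$
Suppose that $p\le1/2$. If $m\le12$, then $\P(N=0)\ge\exp(-2m)>1/n$, a contradiction. Otherwise take $t=\max\{2\e,\sqrt{3/m}\}\le1/2$. Then $9t^2m\le\max\{18\e^2s^2,27\}<\log n$, so $\P(N\le(1-t)m)>1/n$. This is again a contradiction.
\end{proof}

\end{document}
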